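# Rare Event Simulation for Non-negative Compound Sums at a Cost Governed by the Hazard Rate of the Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $u=\mathbb P(S_M>b)$, $b\ge0$, where $S_M$ is a sum of $M$ i.i.d. increments and $M$ is an independent count with mean at most $\mu$. Blanchet and Li gave a strongly efficient estimator for subexponential increments and light-tailed $M$. We allow arbitrary non-negative increments, given by their quantile function, and we drop the light tail. In a real-arithmetic model, our estimator is unbiased, has coefficient of variation at most $\varepsilon$, and has expected cost per replication bounded by a universal constant. It needs a deterministic set-up whose cost is a polynomial, of high degree, in $1/\varepsilon$, $\log(\mu/u)$ and a known bound $K$ on $k\,\mathbb P(M=k\mid M\ge k)$ over the relevant range of $k$. The set-up is therefore polylogarithmic for Pareto and Weibull counts with finite mean, and for geometric sums uniformly in heavy traffic. For increments of both signs the result holds with $K$ replaced by a truncation level of $M$. For algorithms that must handle every increment law, we show that this replacement is unavoidable. So is a polynomial dependence on $K$, when $k\,\mathbb P(M=k\mid M\ge k)$ is non-decreasing.

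## 1 Introduction

Consider independent copies $Z_1,Z_2,\dots$ of a real random variable (r.v.) $Z$, with partial sums $S_n$, and a count $M\in\{0,1,\dots\}$ that is independent of them. The compound sum $S_M$ is the standard model for the total claims of an insurance portfolio. With a geometric count it is also the stationary waiting time of the M/G/1 queue. In both applications $Z\ge0$, and in both the number of terms can be very large: claim counts may be heavy-tailed, and the mean of the geometric count diverges as the traffic intensity $\rho$ approaches one.

We want to estimate
$$u=u(b)=\mathbb P(S_M>b),\qquad b\ge0,$$
to a prescribed relative accuracy when $u$ is small. An unbiased estimator is called *strongly efficient* if its coefficient of variation stays bounded as $b$ grows. We ask in addition that the bound be uniform in the laws of $Z$ and $M$, and we account for all the work done by the algorithm.

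The closest earlier result is Theorem 2 of Blanchet and Li (2011). They assume that $Z$ is subexponential and that $\limsup_k\mathbb P(M>k)/\mathbb P(M\ge k)<1$. They obtain a strongly efficient importance sampler whose number of steps has an exponential moment bounded in $b$. Each step needs a conditional draw and a one-dimensional integral, and the constants depend on both laws. For narrower classes of increments there are the estimators of Asmussen and Kroese (2006) and Dupuis, Leder and Wang (2007). The former was refined by Ghamami and Ross (2012), and Hartinger and Kortschak (2009) gave conditions under which its relative error vanishes. Gudmundsson and Hult (2014) estimate the reciprocal probability by Markov chain Monte Carlo, with vanishing normalized variance in stationarity when the sum and its largest term have equivalent tails. Without tail assumptions, Li and Shi (2014) approximate the distribution function of a sum of $n$ integer-valued r.v.'s deterministically, with a time bound that is at least cubic in $n$.

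All these methods process the summands one at a time, and the simulation guarantees concern regimes in which one large increment causes the event. That description can fail when $M$ is heavy-tailed (Robert and Segers (2008); Denisov, Foss and Korshunov (2010)). It also fails in heavy traffic unless $b$ is large enough (Olvera-Cravioto, Blanchet and Glynn (2011)). Indeed, Olvera-Cravioto and Glynn (2011) report that their conditional Monte Carlo estimates are highly unreliable between the heavy-traffic and heavy-tail regimes.

Our main result, Theorem 2, covers these cases. Let $h$ be the hazard rate of $M$ and suppose that $\mathbb EM\le\mu$. For *every* law of $Z\ge0$ we construct an unbiased estimator with coefficient of variation at most $\varepsilon$ and $O(1)$ expected cost per replication. The set-up cost is polynomial in $1/\varepsilon$, $\log(\mu/u)$ and a known bound on $kh(k)$ below a truncation level. For a Pareto count with finite mean and a fixed increment law, this is polynomial in $\log b$, although the event may need order $b$ summands. For a geometric count it is polynomial in $\log\frac1{(1-\rho)u}$. We know of no earlier guarantee of this kind.

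For increments of both signs, the truncation level itself replaces the bound on $kh(k)$. This case follows rather directly from known rounding techniques, and we include it because it covers the hypotheses of Blanchet and Li. Lower bounds then identify exactly which families of counts admit polylogarithmic cost for all increment laws (Corollary 1). For non-negative increments this characterization assumes that $kh(k)$ is non-decreasing.

These are complexity results. The set-up polynomial has high degree, and we make no claim of practical speed. Also, we bound the mean running time of a replication, and not an exponential moment as Blanchet and Li do for their number of steps.

The method rests on coupling the sums $S_n$ through their order statistics rather than through time. In this coupling, rounding the underlying uniform variables by a factor $e^{\delta}$ has no more effect than changing the number of summands by about the same factor. The hazard rate of $M$ turns this into a relative error of order $\delta$ along each typical path. The rounded sum can be evaluated with about $1/\delta$ operations, however many terms it has. Since variance is quadratic in the error, the rounding bias can be removed by randomization at negligible expected cost.

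Section 2 describes the coupling. Section 3 fixes the cost model and constructs a sampler for a moderate number of summands. Section 4, the core of the paper, treats large counts and proves the main theorem. Section 5 contains the lower bounds, and Section 6 summarizes the algorithm and gives examples.

## 2 A monotone representation

Throughout, we write
$$G(k)=\mathbb P(M\ge k),\qquad h(k)=\mathbb P(M=k)/G(k),$$
the latter when $G(k)>0$. The tail quantile function of $Z$ is
$$q(v)=\inf\{x:\mathbb P(Z>x)\le v\},\qquad 0<v<1.$$
It is non-increasing, and $q(U)$ has the law of $Z$ when $U$ is uniform on $(0,1)$.

In this section $Z\ge0$, and we put $q=0$ on $[1,\infty)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\Pi(t)=\#\{i:\Gamma_i<t\}$. Define
$$X(t)=\sum_{i\ge1}q(\Gamma_i/t),\qquad t>0.$$
Series of this form go back to Ferguson and Klass (1972) and LePage, Woodroofe and Zinn (1981). The function $X$ is non-decreasing. With $\inf\emptyset=\infty$, set
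$$\tau=\inf\{t>0:X(t)>b\},\qquad T=\inf\{n\ge0:X(\Gamma_{n+1})>b\}.$$

**Lemma 1** *For every $n\ge0$ we have $\mathbb P(T\le n)=\mathbb P(S_n>b)$. Moreover, $\Pi(\tau)\le T\le\Pi(\tau)+1$.*

**Proof.** The ratios $\Gamma_i/\Gamma_{n+1}$, $i\le n$, are distributed as the order statistics of $n$ independent uniforms, and the later points contribute nothing to $X(\Gamma_{n+1})$. So $X(\Gamma_{n+1})$ has the law of $S_n$. By monotonicity, $\{T\le n\}=\{X(\Gamma_{n+1})>b\}$. Finally, $\Gamma_{n+1}<\tau$ implies $T>n$, and $\Gamma_{n+1}>\tau$ implies $T\le n$. ■

In particular $u=\mathbb E\,G(T)$. Blanchet and Li (2011, Lemma 1) start from the same identity, with $T$ the passage time of the random walk. The advantage of the present coupling is that
$$q(\Gamma_i/t)\le q(\Gamma_i'/t)\le q\big(\Gamma_i/(e^\delta t)\big)\quad\text{whenever } e^{-\delta}\Gamma_i\le\Gamma_i'\le\Gamma_i. \tag{1}$$
Thus rounding the points moves $\tau$ by at most a factor $e^\delta$, whatever atoms or gaps the law of $Z$ may have.

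## 3 Efficiency and an envelope sampler

We first specify how work is measured.

**Definition 1** *An* operation *is an arithmetic operation or comparison on real numbers, a table access, an evaluation of $\exp$, $\log$, the integer part, $q$ or $G$, or the generation of one uniform, binomial or Poisson variate.*

Binomial and Poisson variates have exact generators whose expected time is bounded uniformly in the parameters; see Devroye (1986, Chapter X). Integrals and conditional draws are not operations.

The next result encloses a rare event in a slightly larger one whose probability is known exactly and under which we can sample. Its ideas are not new. Sampling from an enlarged set by dynamic programming is due to Dyer (2003), and rounding at geometric probability levels is due to Gopalan et al. (2011); see also Li and Shi (2014). We prove the version that we need.

**Theorem 1** *Let $U_1,\dots,U_m$ be independent uniforms, let $f_i:(0,1)\to\mathbb R$ be non-increasing, and let $B=\{\sum_if_i(U_i)>y\}$ for some $y\in\mathbb R$. Given $\eta,\beta\in(0,1)$, put $D=\lceil(4m/\eta)\log(4m/\beta)\rceil$. There is an event $A\supset B$, determined by the $U_i$'s, with the following properties.*

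i) *$\mathbb P(A)\le(1+\eta)\mathbb P(B)+\beta$.*

ii) *$\mathbb P(A)$ can be computed deterministically from $mD$ evaluations of the $f_i$'s, at points no smaller than $\beta/(8m)$, and $O(mD^2\log D)$ further operations.*

iii) *After this computation, $(U_1,\dots,U_m)$ can be drawn from $\mathbb P(\cdot\mid A)$ in $O(m\log D)$ operations. Also, $\mathbb E[\log(1/U_i)\mid A]\le1+\log(8m/\beta)$.*

**Proof.** Let $\gamma=\eta/(4m)$ and $v_d=e^{-d\gamma}$, so that $\beta/(8m)\le v_D\le\beta/(4m)$. Call $V'$ a *rounding* of a r.v. $V$ if $V'\ge V$ and
$$\mathbb P(V'>x)\le e^\gamma\,\mathbb P(V>x)+v_D\quad\text{for all }x\in\mathbb R. \tag{2}$$
Here r.v.'s take values in $(-\infty,\infty]$. By conditioning, (2) is preserved when the same independent r.v. is added to $V$ and $V'$.

Partition $(0,1)$ into the cells $(0,v_D)$ and $[v_d,v_{d-1})$, $1\le d\le D$. Let $F_i=\infty$ if $U_i<v_D$, and $F_i=f_i(v_d)$ if $U_i\in[v_d,v_{d-1})$. In the second case $f_i(U_i)\le F_i\le f_i(e^{-\gamma}U_i)$. Since $e^{-\gamma}U_i$ has density at most $e^\gamma$, $F_i$ is a rounding of $f_i(U_i)$.

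Next let $V$ take finitely many values. Put $y_0=-\infty$ and $y_d=\min\{x\le\infty:\mathbb P(V>x)\le v_d\}$ for $1\le d\le D$. Let $V^\uparrow$ be the smallest of $y_1,\dots,y_D,\infty$ that is at least $V$. For real $x$, let $d$ be the largest index with $y_d\le x$. Then $\mathbb P(V^\uparrow>x)=\mathbb P(V>y_d)\le v_d$. If $d<D$, then $\mathbb P(V>x)>v_{d+1}=e^{-\gamma}v_d$. Hence $V^\uparrow$ is a rounding of $V$.

Define $H_0=0$, $H_i=(H_{i-1}+F_i)^\uparrow$ and $A=\{H_m>y\}$. Then $A\supset B$, and $2m$ applications of (2) give
$$\mathbb P(A)\le e^{\eta/2}\big(\mathbb P(B)+2mv_D\big)\le(1+\eta)\mathbb P(B)+\beta.$$

The variable $H_i$ is a function of $H_{i-1}$ and the cell of $U_i$. This pair has at most $(D+1)^2$ values. Sorting them yields the law of $H_i$, together with cumulative tables for the law of the pair given $H_i$. This proves ii).

To sample, draw $H_m$ given $H_m>y$, then draw the pairs backwards by bisection in the tables, and finally draw each $U_i$ uniformly in its cell. The result is exact because, given $H_i$, the first $i$ cells are independent of the later ones. The mean of $\log(1/U_i)$ on any cell is at most $1+\log(1/v_D)$. ■

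We call $A$ the *envelope* of $B$. Applied to $S_n$, Theorem 1 costs a power of $n$. Removing this dependence is the task of the next section.

## 4 Second moment bound for large counts

We require the following information on $M$.

**Assumption 1** *We are given a number $\mu\ge\max(1,\mathbb EM)$ and a non-increasing function $K:(0,1)\to[1,\infty)$, evaluated at unit cost, such that*
$$kh(k)\le K(\theta)\quad\text{whenever }G(k)>\theta.$$

Define the truncation level $N(\theta)=\min\{n:G(n)\le\theta\}$. Markov's inequality gives $N(\theta)\le\lceil\mu/\theta\rceil$, so it can be found by bisection. The choice $K=N$ is always valid. Thus the only restriction on the law of $M$ is a finite mean.

Let $u_0\in(0,1]$ be a guess for $u$, which need not be accurate. Let $\alpha\in(0,\alpha_0]$, where $\alpha_0$ is a sufficiently small universal constant. In this section $C$ and the constants in $O(\cdot)$ are universal. Set
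$$\theta=\frac{\alpha u_0^2}{\mu},\quad L=\log\frac1\theta,\quad N=N(\theta),\quad K=K(\theta),\quad\delta=\frac{\alpha}{K^2L^4},\quad R=\lceil120L\delta^{-3}\rceil. \tag{3}$$
Let $n_0=\min(N,2R)$ if $Z$ is known to be non-negative, and $n_0=N$ otherwise. All envelopes will use
$$\eta=\frac{\alpha}{n_0L},\qquad\beta=\theta^4.$$
Since $\mu\le1/\theta$, $L\le1/\theta$ and $\theta\le\alpha u_0$, we have
$$n_0\le N\le2\theta^{-2},\qquad\beta\le2\eta u_0. \tag{4}$$
For $m=O(n_0)$, the parameter $D$ of Theorem 1 satisfies $D=O(n_0^2L^2/\alpha)$ and $\log D=O(L)$. Hence $O(n_0)$ such envelopes can be built in
$$O(n_0^6L^5\alpha^{-2}) \tag{5}$$
operations, provided that each evaluation of an $f_i$ costs $O(L)$.

We decompose $u=u_1+u_2+u_3$, where
$$u_1=\mathbb P(S_M>b,\,M<n_0),\qquad u_2=\mathbb P(S_M>b,\,n_0\le M<N)+G(N),$$
$$u_3=-\mathbb P(S_M\le b,\,M\ge N).$$
Each term will be written as a computed number plus the mean of a small correction.

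**Condition 1** *Numbers $a_i$ and $\pi_i\in(0,1]$ are computed deterministically within the bound (5). After this, a r.v. $\Delta_i$ can be generated in $O(1/\pi_i)$ expected operations, and*
$$\mathbb E\Delta_i=u_i-a_i,\qquad\mathbb E\Delta_i^2\le C\alpha\pi_i(u+u_0)^2.$$

**Lemma 2** *Condition 1 can be met for $i=1$ and $i=3$.*

**Proof.** For $1\le n<n_0$ let $A_n$ be the envelope of $\{\sum_{i\le n}q(U_i)>b\}$, and put $a_1=\sum_n\mathbb P(M=n)\mathbb P(A_n)$. The value $n=0$ does not contribute to $u_1$, as $b\ge0$. By (4),
$$0\le a_1-u_1\le\eta u+\beta\le2\eta(u+u_0).$$
If $a_1=0$ take $\Delta_1=0$. Otherwise choose $n$ with probability $\mathbb P(M=n)\mathbb P(A_n)/a_1$, sample from $\mathbb P(\cdot\mid A_n)$, and let $\Delta_1=-a_1I(\sum_{i\le n}q(U_i)\le b)$. Then $\mathbb E\Delta_1=u_1-a_1$ and $\mathbb E\Delta_1^2=a_1(a_1-u_1)\le6\eta(u+u_0)^2$. The cost is $O(n_0L)$, so $\pi_1=1/(n_0L)$ works.

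Put $a_3=0$. If $G(N)=0$ take $\Delta_3=0$ and $\pi_3=1$. Otherwise draw $M'$ from the law of $M$ given $M\ge N$ by sequential inversion, and let $\Delta_3=-G(N)I(S_{M'}\le b)$. Its mean is $u_3$ and its expected cost is $O(\mathbb EM')=O(\mu/G(N))$. With $\pi_3=G(N)/\mu$ we get $\mathbb E\Delta_3^2\le\pi_3\mu\theta=\alpha\pi_3u_0^2$. ■

If $n_0=N$, then $u_2=G(N)$, and we take $a_2=G(N)$, $\Delta_2=0$ and $\pi_2=1$. *Until the end of Lemma 5 we therefore assume that $Z\ge0$ and $n_0=2R<N$.*

For $x\in[0,\infty]$ define
$$g(x)=\mathbb P\big(M\ge\min\{\max(x,2R),N\}\big).$$
Conditioning on $M$ and using Lemma 1 gives $u_2=\mathbb Eg(T)$. For $2R\le k<N$ we have $h(k)\le K/k\le1/2$. It follows that $G(N)\ge G(N-1)/2$, and so $\theta/2\le g\le1$. Furthermore,
$$0\le\log\frac{g(x)}{g(y)}\le\frac{2K(y-x+1)}{x},\qquad0<x\le y<\infty. \tag{6}$$
Indeed, $g(y)/g(x)$ is a product of at most $y-x+1$ factors $1-h(k)$ with $\max(x,2R)\le k<N$, and each satisfies $-\log(1-h(k))\le2K/x$.

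We now group the Poisson points. Let $t_j=Re^{j\delta}$ for $j\in\mathbb Z$. Let $j_0<0$ be the largest index with $t_{j_0}\le\theta^8$, and let $J$ be the smallest with $t_J\ge2N$. By (3) and (4),
$$t_J\le6\theta^{-2},\qquad J-j_0=O(L/\delta),\qquad L^2/\delta\le R. \tag{7}$$
The numbers $\xi_j$ of points in the bins $[t_j,t_{j+1})$ are independent Poisson r.v.'s, with means $\lambda_j=t_{j+1}-t_j=\lambda_0e^{j\delta}$.

Our coarsest approximation of $X$ keeps the counts below $R$ and replaces the others by their means. With $r_d=q(e^{-d\delta})$, put
$$\Xi_k=\sum_{j_0\le j<0}\xi_jr_{k-j}+\sum_{0\le j<k}\lambda_jr_{k-j},\qquad0\le k<J.$$
The sequence $r_d$ is non-decreasing and vanishes for $d\le0$, so $\Xi_k$ is non-decreasing in $k$. Let $B_k=\{\Xi_k>b\}$ for $k<J$, let $B_J$ be the sure event, and define
$$\kappa=\min\{k\ge0:B_k\text{ occurs}\},\qquad W=g(t_\kappa).$$

The finer approximations use $\delta_\ell=2^{-\ell}\delta$. For $\ell\ge0$, let $\Gamma_i^{(\ell)}$ be $\Gamma_i$ rounded down to the grid $\{Re^{j\delta_\ell}:j\in\mathbb Z\}$, and put
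$$X_\ell(t)=\sum_{i:\ t_{j_0}\le\Gamma_i<t_J}q\big(\Gamma_i^{(\ell)}/t\big).$$
Let $\sigma_\ell$ be the first point of this grid in $[R,t_J)$ at which $X_\ell>b$, or $t_J$ if there is none. Let $\ell^*=\min\{\ell\ge0:\delta_\ell t_\kappa\le1\}$, and note that $\ell^*\ge1$. Finally set
$$V_{-1}=W,\qquad V_\ell=g(\Pi(\sigma_\ell))\ \ (0\le\ell<\ell^*),\qquad V_\ell=g(T)\ \ (\ell\ge\ell^*).$$

These approximations are accurate on the event $\mathcal E$ that all of the following hold:

(a) $\Pi(t_{j_0})=0$;

(b) $e^{-\delta}R\le\Pi(R)\le e^\delta R$, and $\lambda_{j-1}\le\xi_j\le\lambda_{j+1}$ for $0\le j<J$;

(c) each interval $[i,i+1)$, $i=0,\dots,\lfloor t_J\rfloor$, contains at most $10L$ points.

**Lemma 3** $\mathbb P(\mathcal E^c)\le C\theta^8$.

**Proof.** Part (a) fails with probability at most $t_{j_0}\le\theta^8$. Each r.v. in (b) is Poisson with some mean $\lambda\ge R\delta$, and it can violate (b) only by deviating from $\lambda$ by more than $\delta\lambda/2$. By Chernoff's bound this has probability at most $2e^{-\delta^2\lambda/12}\le2\theta^{10}$. There are at most $t_J+1$ such r.v.'s, because $\lambda_j\ge1$ for $j\ge0$. Each of the at most $t_J+1$ intervals in (c) fails with probability at most $e^{e-1-10L}$. Now use (7). ■

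The next lemma is the key estimate. Its error bound is relative and holds path by path.

**Lemma 4** *On $\mathcal E$ we have $W\le2g(T)$, $\min(T,N)\le2t_\kappa$, and*
$$|V_\ell-V_{\ell-1}|\le CKL\delta_\ell W\quad\text{for all }\ell\ge0.$$

**Proof.** We work on $\mathcal E$ and put $\sigma=\min\{\max(\tau,R),t_J\}$. By (a) and (1),
$$X(t)\le X_\ell(t)\le X(e^{\delta_\ell}t),\qquad t\le t_J. \tag{8}$$
So $\sigma_\ell<t_J$ implies $\tau\le e^{\delta_\ell}\sigma_\ell$, and $\sigma_\ell>R$ implies $\tau\ge e^{-\delta_\ell}\sigma_\ell$. In all cases,
$$|\log(\sigma_\ell/\sigma)|\le\delta_\ell. \tag{9}$$

Next, $X_0(t_k)=\sum_{j_0\le j<J}\xi_jr_{k-j}$. For $0\le j<k<J$, part (b) gives
$$\xi_jr_{(k-1)-j}\le\lambda_{j+1}r_{k-(j+1)},\qquad\lambda_jr_{k-j}\le\xi_{j+1}r_{(k+1)-(j+1)}.$$
Sum these over $j$, and use the monotonicity of $r_d$ for the terms with $j<0$. This yields $X_0(t_{k-1})\le\Xi_k\le X_0(t_{k+1})$. By (8), $X(t_{k-1})\le\Xi_k\le X(t_{k+2})$. Thus $\kappa<J$ implies $\tau\le t_{\kappa+2}$, and $\kappa>0$ implies $\tau\ge t_{\kappa-2}$. In all cases,
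$$|\log(t_\kappa/\sigma)|\le2\delta. \tag{10}$$
Adding the inequalities in (b) gives $e^{-\delta}t_k\le\Pi(t_k)\le e^\delta t_k$ for $0\le k\le J$. Hence
$$e^{-2\delta}t\le\Pi(t)\le e^{2\delta}t,\qquad R\le t\le t_J. \tag{11}$$

We claim that there is $T^*\in\{\Pi(\sigma),\Pi(\sigma)+1\}$ with $g(T^*)=g(T)$ and $\min(T,N)\le T^*$. This follows from Lemma 1 and (11). If $R\le\tau\le t_J$, take $T^*=T$. If $\tau<R$, take $T^*=\Pi(R)+1$, so that $T\le T^*\le2R$. If $\tau>t_J$, take $T^*=\Pi(t_J)$, so that $N\le T^*\le T$.

Since $\delta t_\kappa\ge1$, (10) and (11) give $|T^*-t_\kappa|\le C\delta t_\kappa$. In particular $\min(T,N)\le2t_\kappa$. For $0\le\ell<\ell^*$ we have $\delta_\ell t_\kappa>1$, so (c), (9) and (10) give
$$|T^*-\Pi(\sigma_\ell)|\le1+10L\big(|\sigma-\sigma_\ell|+2\big)\le CL\delta_\ell t_\kappa.$$
The numbers $T^*$, $t_\kappa$ and $\Pi(\sigma_\ell)$ are all at least $t_\kappa/2$. Therefore (6) implies
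$$|\log V_\ell-\log g(T)|\le CKL\delta_\ell\quad\text{for all }\ell\ge-1.$$
As $KL\delta\le\alpha_0$, every $V_\ell$ is within a factor 2 of $g(T)$, and hence at most $4W$. The remaining assertions follow. ■

It remains to sample the Poisson process with weight $W$ and to remove the bias of $W$. For the second step we use the single-term randomization of Rhee and Glynn (2015); see also McLeish (2011).

Put $c_k=g(t_k)-g(t_{k+1})\ge0$ for $0\le k<J$, and $c_J=g(t_J)$. Then $W=\sum_kc_kI(B_k)$ and $\sum_kc_k\le1$. For $j_0\le j<0$, represent $\xi_j$ as its tail quantile function evaluated at a uniform $U_j$. For $k<J$, the event $B_k$ then has the form required in Theorem 1, with $m=|j_0|$. Let $A_k$ now denote its envelope, put $A_J=B_J$, and define
$$a_2=\sum_{k=0}^Jc_k\mathbb P(A_k),\qquad\pi_2=\delta/L^2,\qquad p_\ell=(1-2^{-3/2})2^{-3\ell/2}.$$

Let $\mathbb Q$ be the following sampling law. Choose $k$ with probability $c_k\mathbb P(A_k)/a_2$. Draw the $U_j$'s from $\mathbb P(\cdot\mid A_k)$. Given the resulting counts, let the rest of the Poisson process have its original conditional law. Independently, choose $\ell\ge0$ with probability $p_\ell$. Set
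$$\Delta_2=\begin{cases}a_2\,\dfrac{V_\ell-V_{\ell-1}}{p_\ell W}&\text{if }B_k\text{ occurs},\\[2mm]-a_2&\text{otherwise.}\end{cases} \tag{12}$$

**Lemma 5** *With $\Delta_2$ generated under $\mathbb Q$, Condition 1 holds for $i=2$.*

**Proof.** Since $B_k\subset A_k$, every bounded functional $\varphi$ of the Poisson process satisfies
$$a_2\,\mathbb E^{\mathbb Q}[\varphi\,I(B_k)]=\sum_{j=0}^Jc_j\mathbb E[\varphi\,I(B_j)]=\mathbb E[\varphi W]. \tag{13}$$
In particular $a_2\mathbb Q(B_k^c)=a_2-\mathbb EW$. The differences $V_\ell-V_{\ell-1}$ vanish for $\ell>\ell^*$, and $2^{\ell^*}\le2\delta t_J\le12\theta^{-2}$. Their sum telescopes, so
$$\mathbb E^{\mathbb Q}\Delta_2=\mathbb E[g(T)-W]-(a_2-\mathbb EW)=u_2-a_2.$$

*Second moment.* By (13),
$$\mathbb E^{\mathbb Q}\Delta_2^2=a_2(a_2-\mathbb EW)+a_2\,\mathbb E\sum_{\ell=0}^{\ell^*}\frac{(V_\ell-V_{\ell-1})^2}{p_\ell W}. \tag{14}$$
We have $u_2\le u+\theta$. Lemmas 3 and 4 therefore give $\mathbb EW\le2u_2+C\theta^8\le C(u+u_0)$. By (7), $\eta\le\alpha\pi_2$. Theorem 1 and (4) now give
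$$0\le a_2-\mathbb EW\le\eta\,\mathbb EW+\beta\le C\alpha\pi_2(u+u_0),$$
and so $a_2\le C(u+u_0)$.

On $\mathcal E$, Lemma 4 bounds the sum in (14) by
$$CK^2L^2\delta^2W\sum_{\ell\ge0}2^{-\ell/2}\le C\alpha\pi_2W.$$
Off $\mathcal E$, the sum is at most $C2^{3\ell^*/2}/\theta\le C\theta^{-4}$, because $\theta/2\le g\le1$. By Lemma 3 and (4), this part contributes at most $C\theta^4\le C\alpha\pi_2u_0$ to the expectation. Substituting in (14) gives the required bound.

*Set-up cost.* For $j_0\le j<0$, tabulate the distribution function of $\xi_j$ on $\{0,\dots,2R\}$. Since $\lambda_j\le R$, we have $\mathbb P(\xi_j>x)\le e^{2R-x}$. The tail quantile at $v$ is thus found in $O(L+\log(1/v))$ operations, by bisection in the table followed, if necessary, by sequential search beyond it. By (7) there are $O(n_0)$ envelopes, each in $O(n_0)$ variables, so (5) applies.

*Cost of a draw.* By Theorem 1 iii), drawing $k$ and the counts $\xi_j$ with $j<0$ takes $O(L^2/\delta)$ expected operations. The same bound covers drawing $\Pi(t_{j_0})$ and the counts with $0\le j<J$, testing $B_k$, and finding $\kappa$ by bisection. If $B_k$ fails or $\ell>\ell^*$, we are done.

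Suppose that $\ell<\ell^*$. Repeated binomial splitting gives the counts in the $O(L/\delta_\ell)$ bins of level $\ell$. From these, one value of $X_\ell$ or $X_{\ell-1}$ costs $O(L/\delta_\ell)$. Bisection needs $O(L)$ such values, because $1/\delta_\ell\le t_J$. So $V_\ell-V_{\ell-1}$ costs $O(L^2/\delta_\ell)$.

Suppose that $\ell=\ell^*$. We compute $V_{\ell-1}$ as above and must also find $\min(T,N)$. Given the bin counts, the points can be generated in increasing order at $O(1)$ cost per point and per bin. Inside a bin they are successive uniform order statistics, and beyond $t_J$ they have exponential spacings. A value $X(\Gamma_{n+1})$ costs $O(n)$. Doubling and bisection in $n$ therefore find $\min(T,N)$ in $O(L/\delta_\ell+L\min(T,N))$ operations. On $\mathcal E$ this is $O(L/\delta_\ell)$, by Lemma 4 and the definition of $\ell^*$. Off $\mathcal E$ the extra cost is $O(LN)=O(\theta^{-3})$. By (13) it is incurred with probability at most $\mathbb P(\mathcal E^c)/a_2\le C\theta^7$, since $a_2\ge\mathbb EW\ge\theta/2$.

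The total expected cost is thus $O(L^2/\delta+\sum_\ell p_\ell L^2/\delta_\ell)=O(1/\pi_2)$. ■

We can now state and prove the main result.

**Theorem 2** *There are a universal constant $c\in(0,1/100]$ and an algorithm with the following properties. Let $Z$ have any law on $\mathbb R$, let $M$ satisfy Assumption 1, let $b\ge0$ be such that $u=\mathbb P(S_M>b)>0$, and let $\varepsilon\in(0,1)$. Put $\theta_*=c\varepsilon^2u^2/\mu$, $L_*=\log(1/\theta_*)$ and*
$$n_*=\begin{cases}\min\{N(\theta_*),\,K(\theta_*)^6L_*^{13}\varepsilon^{-6}\}&\text{if }Z\text{ is known to be non-negative},\\N(\theta_*)&\text{otherwise.}\end{cases}$$

i) *Without prior knowledge of $u$, a deterministic set-up of $O(n_*^6L_*^6\varepsilon^{-4})$ operations returns a number $a$ with $|a-u|\le\varepsilon u$.*

ii) *After the set-up, the algorithm generates i.i.d. copies of a r.v. $Y$, each in $O(1)$ expected operations, with*
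$$\mathbb EY=u,\qquad\operatorname{Var}(Y)\le\varepsilon^2u^2.$$

*The implied constants are universal.*

**Proof.** For given $\alpha$ and $u_0$, let $a=a_1+a_2+a_3$ and
$$Y=a+\sum_{i=1}^3I_i\Delta_i/\pi_i. \tag{15}$$
Here $I_i$ is an independent Bernoulli($\pi_i$) r.v., and $\Delta_i$ is generated only if $I_i=1$. By Condition 1, $Y$ has mean $u$ and expected cost $O(1)$. Also, for a universal constant $C_0$,
$$\operatorname{Var}(Y)+(a-u)^2=\mathbb E(Y-a)^2\le3\sum_i\frac{\mathbb E\Delta_i^2}{\pi_i}\le C_0\alpha(u+u_0)^2. \tag{16}$$
Let $c_1=\min\{\alpha_0,1/(4C_0)\}$ and $\alpha=c_1\varepsilon^2$. Then $|a-u|\le(u+u_0)/2$ for every guess $u_0$.

Run the set-up for $u_0=1,\frac12,\frac14,\dots$, and stop at the first guess for which $a\ge2u_0$. This inequality implies $u_0\le u$, and it holds whenever $u_0\le u/5$. So the final guess satisfies $u/10<u_0\le u$. For this guess the right side of (16) is at most $\varepsilon^2u^2$, which gives both error bounds.

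Take $c=c_1/100$. There are $O(L_*)$ guesses, and each has $\theta\ge\theta_*$. Since $R=O(K^6L^{13}\alpha^{-3})$, each has $n_0=O(n_*)$. The set-up bound follows from (5). ■

Taking $\varepsilon$ of order $1/\log(1/u)$, which a preliminary run can determine, gives vanishing relative error as $u\to0$. The expected cost per replication remains bounded. Note that $Y$ can take negative values.

## 5 Lower bounds on the cost

We now show that neither the sign restriction nor the dependence on $K$ is an artifact of our method. In this section an algorithm knows $b$ and the law of $M$. It learns about $Z$ only by evaluating $q$, or $x\mapsto\mathbb P(Z>x)$, at points that it may choose adaptively and at random. Each evaluation is one operation.

**Definition 2** *An algorithm is* reliable *for a class of increment laws if, for each law in the class and each $b\ge0$ with $u>0$, its output is within $u/10$ of $u$ with probability at least $9/10$.*

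By Chebyshev's inequality, an average of $\lceil1000\zeta\rceil$ copies of an unbiased estimator with variance at most $\zeta u^2$ is reliable. The bounds below thus apply to such estimators, with their set-up included. The proof hides a small perturbation in a monotone function, a standard device in the complexity of integration; see Novak (1992).

**Theorem 3** *Let $k$ and $r\ge2$ be integers with $G(k)>0$ and $k\ge9r^4\log(10/G(k))$.*

i) *An algorithm that is reliable for all laws on $[-1,1]$ makes at least $2r/5$ evaluations in expectation on some instance with $u\ge0.9\,G(k)$.*

ii) *If $G(k')\le G(k)/2$ for some integer $k'\le k+k/(3r^2)$, the same is true for laws on $[0,1]$.*

**Proof.** Let $s=r^{-2}$, so that $e^{-ks^2/9}\le G(k)/10$. Let $P_0$ be uniform on $\{1/r,2/r,\dots,1\}$, with mean $\bar z\in[1/2,3/4]$. For $1\le i<r$, obtain $P_i$ by moving the atom at $i/r$ to $(i-1)/r$. The mean of $P_i$ is $\bar z-s$. Its tail function differs from that of $P_0$ only on $[\frac{i-1}r,\frac ir)$, and its quantile function only on $[\frac{r-i}r,\frac{r-i+1}r)$. Hence one evaluation distinguishes $P_0$ from at most one $P_i$. In each case we shall arrange that
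$$u\ge0.9\,G(k)\ \text{ under }P_0,\qquad0<u\le0.6\,G(k)\ \text{ under each }P_i. \tag{17}$$

For i), translate all the laws by $s/2-\bar z$, so that their means become $\pm s/2$, and take $b=ks/4$. By Hoeffding's inequality, under $P_0$ we have $\mathbb P(S_n\le b)\le e^{-ns^2/8}\le0.1$ for $n\ge k$. Under $P_i$, for every $n\ge1$,
$$\mathbb P(S_n>b)\le e^{-2(b+ns/2)^2/n}\le e^{-4bs}\le G(k)/10.$$

For ii), take $b=k(\bar z-s/3)$. Under $P_0$ we have $\mathbb P(S_k\le b)\le e^{-2ks^2/9}\le0.1$. Under $P_i$ we have $\mathbb ES_{k'}\le b-ks/3$. Since $k'\le2k$ and the increments are non-negative,
$$u\le G(k')+\mathbb P(S_{k'}>b)\le G(k)/2+e^{-ks^2/9}.$$
In both cases the largest atom of each $P_i$ exceeds $b/k$, so $u>0$. This proves (17).

By (17), the output of a reliable algorithm exceeds $0.7\,G(k)$ with probability at least $0.9$ under $P_0$, and at most $0.1$ under $P_i$. With the same random numbers, the two runs agree until an evaluation distinguishes the laws. So under $P_0$ such an evaluation is made with probability at least $0.8$. Summing over $i$ gives at least $0.8(r-1)\ge2r/5$ evaluations in expectation. ■

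Let $\mathcal M$ be a family of counts with finite means, and write $\mu=\max(1,\mathbb EM)$. Call $\mathcal M$ *tractable* for a class of increment laws if there is a constant $C$ such that each $M\in\mathcal M$ has a reliable algorithm with expected total cost at most $C(\log(e\mu/u))^C$.

**Corollary 1** *Let $\mathcal M$ be as above.*

i) *$\mathcal M$ is tractable for all real increments if and only if, for some $C'\ge1$,*
$$k\le C'\big(\log(e\mu/G(k))\big)^{C'}\quad\text{for all }M\in\mathcal M\text{ and all }k\text{ with }G(k)>0.$$

ii) *$\mathcal M$ is tractable for all non-negative increments if the same condition holds with $kh(k)$ on the left side. The converse is true if $kh(k)$ is non-decreasing for each $M\in\mathcal M$.*

**Proof.** For sufficiency, apply Theorem 2 i) with $\varepsilon=1/10$ and $K(\theta)=C'(\log(e\mu/\theta))^{C'}$. In case i) we also have $N(\theta)\le K(\theta)+1$.

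For necessity, let $x=k$ in case i) and $x=kh(k)\le k$ in case ii). Put $\Lambda=\log(10/G(k))$ and $r=\lfloor(x/(9\Lambda))^{1/4}\rfloor$. Since $x\le9\Lambda(r+1)^4$, it is enough to bound $r$, and we may assume that $r\ge2$.

In case ii) let $j=\lceil2k/x\rceil$, so that $j\le3k/x\le k/(3r^2)$. Either $G(k+j)=0$, or $h(i)\ge x/(2k)$ for $k\le i<k+j$. In both situations $G(k+j)\le G(k)/e$.

Thus Theorem 3 applies in each case, and tractability gives $2r/5\le C\big(\log\frac{e\mu}{0.9\,G(k)}\big)^C$. ■

## 6 Algorithm and examples

The procedure of Theorem 2 is summarized below. STEPS 0–2 are run once, and STEP 3 is run for each replication.

**Algorithm 1**

**STEP 0:** Set $u_0\leftarrow1$ and $\alpha\leftarrow c_1\varepsilon^2$.

**STEP 1:** Compute the parameters (3). Build the envelopes of $\{S_n>b\}$ for $1\le n<n_0$. If $n_0<N$, also build those of $B_0,\dots,B_{J-1}$. Set $a\leftarrow a_1+a_2$.

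**STEP 2:** If $a<2u_0$, halve $u_0$ and return to STEP 1.

**STEP 3:** Set $Y\leftarrow a$. For $i=1,2,3$, with probability $\pi_i$ generate $\Delta_i$ as in Section 4 and add $\Delta_i/\pi_i$ to $Y$. Output $Y$.

In each example below the coefficient of variation is at most $\varepsilon$ and a replication has $O(1)$ expected cost, so we discuss only the set-up. We shall use the following fact: if $h$ is non-increasing, then
$$kh(k)\le\sum_{j<k}h(j)\le\log\frac1{G(k)}, \tag{18}$$
so $K(\theta)=\max\{1,\log(1/\theta)\}$ is valid.

**Example 1 (Light-tailed counts)** If $\limsup_kG(k+1)/G(k)<1$, then $N(\theta)=O(\log(e/\theta))$, with a constant that depends on $M$. The set-up is polynomial in $\log(1/u)$ and $1/\varepsilon$ for every increment law on $\mathbb R$. This includes the setting of Blanchet and Li, without subexponentiality or numerical integration.

**Example 2 (Heavy-tailed counts)** Let $Z\ge0$. If $G(k)=(1+k)^{-\nu}$ with $\nu>1$, then $h(k)\le\nu/(k+2)$, and we can take $K\equiv\nu$. If $G(k)=\exp(-k^\nu)$ with $0<\nu\le1$, then (18) applies. For fixed $\nu$, the set-up is in both cases polynomial in $\log(1/u)$ and $1/\varepsilon$, uniformly in the law of $Z$. It does not matter whether the event is caused by a large increment, by a large count, or by both.

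In the Pareto case, fix a law with $\mathbb P(Z>0)>0$. The law of large numbers gives $u\ge G(\lceil C_Zb\rceil)/2$ for some constant $C_Z$ and all large $b$. So the set-up is polynomial in $\log b$ and $1/\varepsilon$.

**Example 3 (Geometric and Pólya sums in heavy traffic)** Let $Z\ge0$ and
$$\mathbb P(M=k)=\binom{k+\nu-1}{k}(1-\rho)^\nu\rho^k,\qquad\nu>0,\quad0<\rho<1.$$
The ratio of successive probabilities is $\rho(k+\nu)/(k+1)$. For $\nu\le1$ this ratio is non-decreasing, so $h$ is non-increasing and (18) applies. For $\nu\ge1$ it is at least $\rho$, so $h\le1-\rho$. With $z=2/(1+\rho)$ we have $\mathbb Ez^M=(1+\rho)^\nu$, which gives $G(k)\le\exp(\nu-k(1-\rho)/2)$. Hence $K(\theta)=2(\nu+\log(1/\theta))$ is valid for $\nu\ge1$.

The set-up is therefore polynomial in $\nu$, $1/\varepsilon$ and $\log\frac1{(1-\rho)u}$. The case $\nu=1$ covers the waiting-time tail of every stable M/G/1 queue, at every level, given the quantile function of the equilibrium service time.

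**Example 4 (Two obstructions)** Take a geometric count and $k=\lfloor1/(1-\rho)\rfloor$. Theorem 3 i) shows that, if increments of both signs are allowed, a reliable algorithm needs at least order $(1-\rho)^{-1/4}$ evaluations as $\rho\to1$.

Now take a Poisson count with large mean $\lambda$, and let $k=\lfloor\lambda\rfloor$ and $k'=k+\lceil\sqrt\lambda\rceil$. By the central limit theorem, $G(k)\to1/2$ and eventually $G(k')\le G(k)/2$. Theorem 3 ii) shows that at least order $\lambda^{1/4}$ evaluations are needed, even for non-negative increments. In the worst case over non-negative increments, a Poisson count is thus much harder than a geometric count with the same mean.
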